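\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Thresholds for Mode Collapse of Mean-Field Variational Inference with Many Components}
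\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference (MFVI) fits a product measure to a target, and on a separated mixture it tends to keep only one component. Sheng, Wu and Gonz\'alez-Sanz proved this for $K$ components whose overlap is exponentially small in $K$. We determine how far that hypothesis can be relaxed. Let $\eta$ be the target mass outside the component regions, and let $b-\log2$ be the optimal Kullback--Leibler value. In dimension $d$, the critical value of $\eta$ is
\[
e^{-b}\big/\min\{e^b,\,2K,\,2^d\}.
\]
This holds up to an absolute constant, and up to a factor $1+o(1)$ when the minimum is large and $K$ is a power of two. Below the threshold, every optimizer collapses. Above it, we construct mixtures whose unique optimizer weights all components equally. In particular, collapse follows from a condition on $\eta$ that does not involve $K$, and for product components the threshold is $1/(4K^2)$. For Gaussian components in dimension $\log_2(2K)\le d\le K^{o(1)}$, the critical coordinate gap between the means is $(1+o(1))\sqrt{8\log K}$. The main tool is a sharp inequality for the product measure of separated boxes, proved with Huang's signed hypercube matrix.
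\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on $\R^d$ with a density. Variational inference replaces the task of sampling from $\pi$ by an optimization over a tractable family \cite{Blei}. In mean-field variational inference (MFVI), the family consists of all product measures, and one solves
\begin{equation}\tag{MFVI}
\mu^*\in\argmin_{\mu\in\cP(\R)^{\otimes d}}\kl{\mu}{\pi}.
\end{equation}
We write $\kappa$ for the optimal value and set $b:=\kappa+\log 2$.

When $\pi$ has several modes, a variational approximation often retains just one. This is called \emph{mode collapse}. For Gaussian-mixture families, its dynamics were studied in \cite{Soletskyi}, and the effect of annealing in \cite{Fogliani}. Sheng, Wu and Gonz\'alez-Sanz \cite{SWG} showed that in MFVI the global optimizers themselves collapse, whichever algorithm is used. Enlarging the mean-field family by rotations was proposed in \cite{SWG,ChenLiu}.

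Our starting point is the multi-component theorem of \cite[Section~3]{SWG}, which is the strongest earlier result on this question that we know of. It concerns a mixture of $K$ components, every two of which are separated along two coordinates up to an error $\eps$. The separating half-spaces assign a region $R_r$ to each component. Under the hypothesis
\begin{equation}\label{eq:old}
(K-1)\eps\le \exp\Big\{-\frac{K+2}{2}\,b\Big\},
\end{equation}
the theorem bounds the mass that $\mu^*$ gives to all regions but one. Since $b\ge\log2$, this hypothesis makes $\eps$ exponentially small in $K$. For Gaussian components, it requires gaps of order at least $\sqrt K$ between the means. Posteriors with discrete symmetries can have exponentially many modes in $d$, so the dependence on $K$ matters. It is also not clear a priori that it can be removed, because an approximation gains entropy by covering many modes.

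In this work, we find the true threshold. The proof in \cite{SWG} uses the size of $\eps$ to bound the \emph{leakage} $\eta$, the mass of $\pi$ outside all regions, by $(K-1)\eps$. We work with $\eta$ directly. Put
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\{e^b,\,2K,\,2^d\}.
\end{equation}
Theorem~\ref{thm:upper} shows that every optimizer collapses when $\eta$ is slightly below $e^{-b}/\Lambda$. Theorem~\ref{thm:lower} gives matching examples, built from the parity-check code, in which the unique optimizer gives every region the same mass. Thus, up to a constant factor on the right of \eqref{eq:old}, the coefficient $(K+2)/2$ can be replaced by $2$. For a condition on $\eta$, no smaller constant works. Corollary~\ref{cor:eps} expresses the threshold in terms of $\eps$, and Theorems~\ref{thm:gauss-upper} and~\ref{thm:gauss-lower} locate the threshold for Gaussian components.

The geometric input is Lemma~\ref{lem:box}. If a product measure gives mass at most $p$ to each region, then it gives mass at most $(1+p^2)/2$ to their union, however many regions there are. We prove this with the signed adjacency matrix from Huang's proof of the sensitivity conjecture \cite{Huang}, written as a sum of anticommuting matrices as in \cite{Mathews}. The observation that a product measure covering two regions must leak, and the bound on the cost of leaking, are from \cite{SWG}. Parity is a familiar extremal example for mixtures of product measures; see \cite{Montufar}.

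\textbf{Organization.} Section~\ref{sec:collapse} proves the box inequality and states the collapse theorem. Section~\ref{sec:sharp} presents the matching examples, and Section~\ref{sec:gauss} treats Gaussian mixtures. Section~\ref{sec:discussion} lists what remains open. The longer proofs are in the appendices.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$ and $y_+=\max\{y,0\}$. Logarithms are natural unless a base is shown, and $0\log0=0$. The binary entropy is $h(q)=-q\log q-(1-q)\log(1-q)$; it satisfies $h(q)\le q\log(e/q)$. A \emph{box} is a product of $d$ intervals, possibly unbounded. A \emph{facet} of $\{0,1\}^d$ is a set $\{v:v_\ell=i\}$, and two vertices are \emph{adjacent} if they differ in exactly one coordinate.

Throughout, $K,d\ge2$, the target is absolutely continuous, and $\kappa<\infty$. An optimizer then exists, because relative entropy has weakly compact sublevel sets and the product measures form a weakly closed set.

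\section{Mode Collapse with Many Components}\label{sec:collapse}

Let $\pi=\sum_{r=0}^{K-1}w_rP_r$. We recall the separation condition of \cite{SWG}.

\begin{definition}\label{def:sep}
The measures $P_0,\dots,P_{K-1}$ are \emph{pairwise $\eps$-separated} if the following holds for each pair $r\ne s$. There are two distinct coordinates, with a threshold in each, such that $P_r$ gives mass at least $1-\eps$ to one of the four resulting open quadrants and $P_s$ gives mass at least $1-\eps$ to the opposite quadrant. The \emph{region} $R_r$ is the intersection of the $K-1$ quadrants assigned to $P_r$.
\end{definition}

Each region is a box $R_r=\prod_{\ell}I_{r\ell}$. For $r\neq s$, we have $I_{r\ell}\cap I_{s\ell}=\varnothing$ for at least two values of $\ell$. We call any family of boxes with this property \emph{separated}, and we set
\[
S=\bigcup_r R_r,\qquad \eta=\pi(S^c).
\]
A point that differs from a point of $R_r$ in only one coordinate lies in no other box of the family.

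In Definition~\ref{def:sep}, the region $R_r$ is cut out by $K-1$ quadrants. It is also cut out by at most $2d$ half-spaces, each of $P_r$-mass at least $1-\eps$. Hence
\begin{equation}\label{eq:eta-eps}
\eta\le\min\{K-1,\,2d\}\,\eps .
\end{equation}

We first ask how much mass a product measure can place on $S$. The answer rests on a matching property of the hypercube.

\begin{lemma}\label{lem:cube}
Let $C_1,\dots,C_m$ be disjoint subsets of $\{0,1\}^d$, each contained in a facet. Then there is a permutation $\varphi$ of $\{0,1\}^d$ such that $\varphi(v)$ is adjacent to $v$ for every $v$, and $\varphi(C_i)\cap C_i=\varnothing$ for every $i$.
\end{lemma}

\begin{proof}
By adding singletons, we may assume that the $C_i$ partition the cube. On the space with orthonormal basis $(e_v)_{v\in\{0,1\}^d}$, define
\[
\Gamma_\ell e_v=(-1)^{v_1+\dots+v_{\ell-1}}e_{v\oplus \ell},
\]
where $v\oplus\ell$ is $v$ with its $\ell$-th bit flipped. These matrices are symmetric, square to the identity, and anticommute. So $M=\sum_\ell\Gamma_\ell$, which is Huang's matrix \cite{Huang}, satisfies $M^2=dI$ and $(M-\Gamma_\ell)^2=(d-1)I$.

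Let $M_0$ be the block-diagonal part of $M$ with respect to the partition. If $v_\ell$ is constant on $C_i$, then the block of $C_i$ is a principal submatrix of $M-\Gamma_\ell$. Thus $\|M_0\|\le\sqrt{d-1}$. All singular values of $M$ equal $\sqrt d$, so $M-M_0$ is invertible. Its nonzero entries correspond to adjacent vertices in different classes. Any nonzero term in the expansion of its determinant gives $\varphi$.
\end{proof}

To apply this to a product measure $\mu=\bigotimes_\ell\mu_\ell$, we embed a \emph{random cube} in $\R^d$. Let $q_\ell$ be the quantile function of $\mu_\ell$, and let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Set
\[
X^0_\ell=q_\ell(U_\ell),\qquad X^1_\ell=q_\ell\big((U_\ell+\tfrac12) \bmod 1\big),\qquad X(v)=(X^{v_1}_1,\dots,X^{v_d}_d).
\]
Let $\bar x=(q_\ell(1/2))_{\ell\in[d]}$ be the vector of medians. The \emph{trace} of a set $B\subseteq\R^d$ is $\{v:X(v)\in B\}$, and $B$ \emph{contains the cube} if its trace is $\{0,1\}^d$. We use three properties.
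\begin{enumerate}[label=(C\arabic*)]
\item Each $X(v)$ has law $\mu$. The images of adjacent vertices differ in at most one coordinate.
\item If a box does not contain the cube, then its trace lies in a facet.
\item A box $B=\prod_\ell I_\ell$ can contain the cube only if $\bar x\in B$. It does so with probability $\prod_\ell(2\mu_\ell(I_\ell)-1)_+\le\mu(B)^2$.
\end{enumerate}
Property (C2) holds because the trace of a box is a product set. For (C3), note that $\bar x_\ell$ lies between $X_\ell^0$ and $X_\ell^1$, and that $q_\ell^{-1}(I_\ell)$ is an interval of length $\mu_\ell(I_\ell)$.

\begin{lemma}\label{lem:box}
Let $R_0,\dots,R_{K-1}$ be separated boxes, let $\mu$ be a product measure, and let $p=\max_r\mu(R_r)$. Then
\begin{equation}\label{eq:box}
\mu(S)\le\frac{1+p^2}{2}.
\end{equation}
Equivalently, the boxes other than a heaviest one have total mass at most $(1-p)^2/2$.
\end{lemma}

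\begin{proof}
Suppose that no $R_r$ contains the cube, and apply Lemma~\ref{lem:cube} to the traces of the boxes. If $X(v)\in R_r$, then $X(\varphi(v))\notin R_r$. By separation, $X(\varphi(v))$ lies in no other box either. Since $\varphi$ is injective, at most half of the vertices are mapped by $X$ into $S$.

At most one box contains $\bar x$. By (C3), the probability that some box contains the cube is therefore at most $p^2$. By (C1), $\mu(S)$ is the expected fraction of vertices mapped into $S$, which proves \eqref{eq:box}.
\end{proof}

The bound is sharp for every $p$. Take as boxes the orthants with an even number of negative coordinates, and let each coordinate be negative with probability $\lambda/d$. As $d\to\infty$, we get $p\to e^{-\lambda}$ and $\mu(S)\to(1+e^{-2\lambda})/2$.

We now state the collapse theorem; see Appendix~\ref{app:A} for its proof.

\begin{theorem}\label{thm:upper}
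Let $R_0,\dots,R_{K-1}$ be separated boxes in $\R^d$, let $\eta=\pi(S^c)$, and let $\Lambda$ be given by \eqref{eq:Lambda}. Suppose that
\begin{equation}\label{eq:hyp}
\eta\le\frac{e^{-b}}{\Lambda}\,\exp\big(-6\Lambda^{-1/4}\big).
\end{equation}
Then every MFVI optimizer satisfies
\[
\max_r\mu^*(R_r)\ge1-6\eta e^b .
\]
The statement remains true if $\Lambda$ is replaced by any larger number.
\end{theorem}

The last factor in \eqref{eq:hyp} is at least $e^{-6}$ and tends to $1$ as $\Lambda\to\infty$. Even at the boundary of \eqref{eq:hyp}, one region holds all but $6/\Lambda$ of the mass.

\begin{remark}\label{rem:Kfree}
Lemma~\ref{lem:box} also removes $K$ from the bound of \cite{SWG} with no loss of constants in the hypothesis. Suppose $0<\eta\le e^{-2b}$, and put $\tau=b/\log(1/\eta)\le1/2$. As in \cite{SWG}, the mass $\delta=\mu^*(S^c)$ satisfies $\kappa\ge\delta\log(1/\eta)-\log2$, so $\delta\le\tau$. Then \eqref{eq:box} gives $p^2\ge1-2\tau$, and hence
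\[
\min_r\sum_{s\ne r}\mu^*(R_s)\le\frac{(1-p)^2}{2}\le 1-\tau-\sqrt{1-2\tau}.
\]
For every $K$, this is exactly twice the two-component bound of \cite[Section~2]{SWG}.
\end{remark}

The factor $\Lambda$ is specific to separation in two coordinates. A third coordinate removes it.

\begin{proposition}\label{prop:three}
Suppose that every two of the boxes are disjoint in at least three coordinates. Then, for all $K$, $d$ and $b$, every MFVI optimizer satisfies $\max_r\mu^*(R_r)\ge1-\eta e^{b+1}$.
\end{proposition}

\section{Sharpness of the Threshold}\label{sec:sharp}

Fix $2\le n\le d$. We index the components by the parity-check code
\[
\mathcal E_n=\Big\{r\in\{-1,1\}^n:\ \prod_{\ell\le n}r_\ell=1\Big\}.
\]
For $z\ge2$, let $J=\log z$ and $\theta=(\tanh J)^{1/n}$. Let $P_r$ be the product measure on $(-1,1)^d$ with density
\[
2^{-d}\prod_{\ell\le n}\big(1+\theta r_\ell\sgn x_\ell\big),
\]
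and let $\pi_z$ be the equally weighted mixture of the $P_r$.

Any two codewords differ in at least two coordinates, and we separate them by the threshold $0$ in two of these. For each $r$, the codewords at Hamming distance two from $r$ involve every $\ell\le n$. The regions are therefore the orthants
\[
R_r=\{x:\ r_\ell x_\ell>0\text{ for all }\ell\le n\}.
\]
Put $M_n=\max\{2^{n-1},\,2^n-2n\}$. The results of this section are proved in Appendix~\ref{app:B}.

\begin{proposition}\label{prop:parity}
Let $2\le z\le M_n$. The mixture $\pi_z$ has $\eta=1/(1+z^2)$ and $e^b=z+1/z$, and its components are pairwise $\eps$-separated with $\eps\le4\eta/n$. Its unique MFVI optimizer is the uniform measure on $(-1,1)^d$.
\end{proposition}

The example balances two costs. Keeping one of the $K=2^{n-1}$ components costs about $\log K$. Keeping all of them puts half of the mass outside $S$, which costs about $\frac12\log\frac1{4\eta}$. The two agree at $\eta=1/(4K^2)$. By Lemma~\ref{lem:box}, no arrangement of regions lets a thinly spread product measure leak appreciably less than one half.

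A modification of $\pi_z$ covers all values of the parameters.

\begin{theorem}\label{thm:lower}
Let $K,d\ge2$ and $b\ge1$, and put $n=\min\{d,\lfloor\log_2(2K)\rfloor\}$. There is an equally weighted mixture of $2^{n-1}\le K$ pairwise $\eps$-separated components on $\R^d$, with optimal value $b-\log2$, such that the following hold:
\begin{enumerate}
\item $\eta\le4e^{-b}/\Lambda$ and $\eps\le4\eta/n$.
\item If $K$ is a power of two and $\Lambda>4$, then $\eta\le e^{-b}/(\Lambda-2\log_2\Lambda)$.
\item The MFVI optimizer is unique and gives mass $2^{-n}$ to every region.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst case changes abruptly. Let $K$ be a power of two and let $\Lambda\to\infty$. As $\eta$ passes through $(1+o(1))e^{-b}/\Lambda$, the mass guaranteed to the heaviest region drops from $1-o(1)$ to $o(1)$.

\begin{corollary}\label{cor:product}
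Suppose that all $K$ components are product measures. If
\[
\eta\le\frac{1}{4K^2}\exp\big(-6(2K)^{-1/4}\big),
\]
then every MFVI optimizer satisfies $\max_r\mu^*(R_r)\ge1-12K\eta$.

Conversely, for $K=2^{n-1}\to\infty$ and $d\ge n$, there are such mixtures with $\eta=(1+o(1))/(4K^2)$ and $\eps=O(1/(K^2\log K))$ whose unique optimizer gives mass $1/(2K)$ to every region.
\end{corollary}

When the number of components is unrestricted, we also obtain the threshold in $\eps$ up to an absolute constant.

\begin{corollary}\label{cor:eps}
Let $d\ge2$ and $b\ge1$, and put
\[
\eps_c=\frac{e^{-b}}{d\,\min\{e^b,2^d\}}.
\]
Consider mixtures of any number of pairwise $\eps$-separated components on $\R^d$ with optimal value $b-\log2$. If $\eps\le e^{-6}\eps_c/2$, then every optimizer has $\max_r\mu^*(R_r)\ge0.99$. Some mixture with $\eps\le16\eps_c$ has $\max_r\mu^*(R_r)=2^{-d}$.
\end{corollary}

\section{Extension to Gaussian Mixtures}\label{sec:gauss}

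Let $\pi=\sum_{r=0}^{K-1}w_r\cN(m_r,I_d)$. We say that the means have \emph{gap $\Delta$} if every two of them differ by at least $\Delta$ in at least two coordinates. With thresholds at the midpoints, the components are then pairwise $e^{-\Delta^2/8}$-separated. Write
\[
B_r(t)=\{x:\|x-m_r\|_\infty<t\},
\]
so that $B_r(\Delta/2)\subseteq R_r$.

By \eqref{eq:eta-eps} and Corollary~\ref{cor:product}, collapse occurs in every dimension once $\Delta^2\ge24\log K+60$. A finer argument is possible because the cost of leaking now grows with the distance to the means. Applying Lemma~\ref{lem:cube} at every distance gives the next theorem. The proofs for this section are in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:gauss-upper}
Suppose that the means have gap $\Delta$, where $\Delta/2\ge\sqrt{2\log d}+\sqrt2$. Put $A=\frac12\big(\Delta/2-\sqrt{2\log d}\big)^2$. Then every MFVI optimizer satisfies
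\[
\max_r\mu^*\big(B_r(\Delta/2)\big)\ge1-e^{15}KA^2e^{-A}.
\]
In particular, this mass tends to $1$ as $K\to\infty$ if $\Delta\ge\sqrt{8\log K}+\sqrt{8\log d}+1$.
\end{theorem}

\begin{theorem}\label{thm:gauss-lower}
Let $n\ge8$, $K=2^{n-1}$ and $\pi=K^{-1}\sum_{r\in\mathcal E_n}\cN(\frac\Delta2r,I_n)$, so that the means have gap $\Delta$. If
\[
\Delta^2<8\log K-32\log n,
\]
then all marginals of every MFVI optimizer are symmetric about $0$. In particular, each of the $K$ regions receives mass exactly $1/(2K)$.
\end{theorem}

The example extends to any $d\ge n$ by appending independent standard normal coordinates. Hence, for mixtures of at most $K$ Gaussians in dimension $\log_2(2K)\le d\le K^{o(1)}$, the critical gap is
\[
\Delta=(1+o(1))\sqrt{8\log K}.
\]
Some upper restriction on $d$ is necessary for the constant $8$.

\begin{proposition}\label{prop:highdim}
Let $d=K$, $\Delta^2=8.5\log K$ and $\pi=K^{-1}\sum_{r=1}^K\cN(\Delta e_r,I_K)$, where $e_1,\dots,e_K$ is the standard basis. For large $K$, every MFVI optimizer satisfies $\max_r\mu^*(R_r)\le0.97$.
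\end{proposition}

\section{Discussion}\label{sec:discussion}

We have determined the leakage at which MFVI must collapse, as a function of the number of components, the dimension and the optimal value. Three questions remain open.

\textbf{Pairwise separation in high dimension:} The threshold in $\eta$ is sharp in all dimensions, but the conversion \eqref{eq:eta-eps} to $\eps$ may lose a factor when $K$ is fixed and $d$ is much larger than $\log K$. For $K$ product components with $\log_2(2K)\le d\le K^{o(1)}$, Corollary~\ref{cor:product} gives the critical value $\eps=K^{-2+o(1)}$. For unrestricted $d$, it only places that value between the orders $K^{-3}$ and $K^{-2}/\log K$.

\textbf{Gaussian mixtures in high dimension:} For unrestricted $d$, the asymptotic value of $\Delta^2/\log K$ that forces complete collapse lies between $8.5$ and $24$. We do not know its exact value.

\textbf{Local minima:} Our collapse theorems use global optimality, by comparing $\mu^*$ with its restrictions to boxes. They do not describe the other stationary points at which an algorithm may stop.

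\section*{AI Use Statement}
The results and text of this paper were produced by an AI system.

\appendix

\section{Proof of Results in Section~\ref{sec:collapse}}\label{app:A}

Fix an MFVI optimizer $\mu=\mu^*$. For a measurable set $E$, let
\[
\cH(E)=\int_E\log\frac{\dd\mu}{\dd\pi}\,\dd\mu .
\]
This set function is additive, and $\cH(\R^d)=\kappa$.

\begin{lemma}\label{lem:local}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item If $f\ge0$ and $\int_Ee^f\dd\pi<\infty$, then
\[
\cH(E)\ge\int_Ef\,\dd\mu+\mu(E)\log\frac{\mu(E)}{\int_Ee^f\dd\pi}.
\]
\item If $E$ is a box, then $\cH(E)\ge\mu(E)\big(\kappa+\log\mu(E)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\mu(E)>0$. Then
\[
\cH(E)=\mu(E)\big(\kl{\mu(\cdot\mid E)}{\pi}+\log\mu(E)\big).
\]
Part (i) is the Donsker--Varadhan inequality for $\mu(\cdot\mid E)$. For (ii), a product measure conditioned on a box is again a product measure, so its divergence from $\pi$ is at least $\kappa$.
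\end{proof}

Let $p_r=\mu(R_r)$, and relabel so that $p=p_0$ is the largest. Set
\[
u=1-p,\qquad\delta=\mu(S^c),\qquad\rho=u-\delta=\sum_{r\ne0}p_r,\qquad\sigma=\eta e^b .
\]
There is nothing to prove if $u=0$, so assume $u>0$. Lemma~\ref{lem:box} gives
\begin{equation}\label{eq:rho}
\rho\le u^2/2,\qquad\delta\ge u/2 .
\end{equation}
Since $\mu\ll\pi$, it follows that $\eta>0$. Lemma~\ref{lem:local}(i) with $f=0$ gives
\begin{equation}\label{eq:outside}
\cH(S^c)\ge\delta\log\frac\delta\eta=\delta\kappa+\delta\log\frac{2\delta}{\sigma}.
\end{equation}

For $p_r>0$, put $a_{r\ell}=\mu_\ell(I_{r\ell})$ and
\[
N_{r\ell}=\{x:\ x_\ell\notin I_{r\ell},\ x_j\in I_{rj}\text{ for all }j\ne\ell\}.
\]
Then $\mu(N_{r\ell})=p_r(1/a_{r\ell}-1)$. By separation, $N_{r\ell}\subseteq S^c$, and for fixed $\ell$ these sets are pairwise disjoint.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the gain from the lighter regions.}
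Let $G=\rho\kappa-\cH(S\setminus R_0)$. Combining \eqref{eq:outside} with Lemma~\ref{lem:local}(ii) for $R_0$ yields
\begin{equation}\label{eq:balance}
p\log p+\delta\log\frac{2\delta}{\sigma}\le G .
\end{equation}
Put $D=\log_2\Lambda\ge1$. We claim that
\begin{equation}\label{eq:G}
G\le\rho\Big(D\log\frac u\rho+\log\frac1u\Big).
\end{equation}
If $\rho=0$, both sides vanish. Otherwise we prove one bound for each term in $\Lambda$.

First, Lemma~\ref{lem:local}(i) gives $\cH(S\setminus R_0)\ge\rho\log\rho$, so
\[
G\le\rho\log\frac{e^b}{2\rho}.
\]
Second, Lemma~\ref{lem:local}(ii) and Jensen's inequality give
\[
G\le\sum_{r\ne0}p_r\log\frac1{p_r}\le\rho\log\frac{2K}{2\rho}.
\]
Third, restrict the sums to $p_r>0$. For each $\ell$, the disjointness of the $N_{r\ell}$ gives $\sum_{r\ne0}p_r/a_{r\ell}\le\rho+\delta=u$. By Jensen's inequality again,
\[
G\le\sum_{r\ne0}p_r\log\frac1{p_r}=\sum_{\ell=1}^d\sum_{r\ne0}p_r\log\frac1{a_{r\ell}}\le d\rho\log\frac u\rho .
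\]
The third bound proves \eqref{eq:G} when $\Lambda=2^d$. In the other two cases, $u\ge2\rho$ and $D\ge1$ give
\[
\log\frac{\Lambda}{2\rho}=D\log2+\log\frac{u}{2\rho}+\log\frac1u\le D\log\frac u\rho+\log\frac1u .
\]
This proves \eqref{eq:G}. The inequality persists when $D$ increases, and the rest of the proof uses only \eqref{eq:hyp}, \eqref{eq:rho}, \eqref{eq:balance} and \eqref{eq:G}. This accounts for the last sentence of the theorem.

\emph{Step 2: reduction to one variable.}
On $[0,1]$, let
\[
g(y)=\frac{y\log(1/y)}{1-y}=\int_0^\infty\frac{y}{(1+s)(y+s)}\,\dd s,
\]
with $g(0)=0$ and $g(1)=1$. The integral shows that $g$ is increasing and concave. Moreover,
\[
g(y)\le\sqrt y,\qquad g(1/2)=\log2,\qquad g'(1/2)=4\log2-2>\log2 .
\]
Put $t=\rho/u$. Insert \eqref{eq:G} into \eqref{eq:balance} and divide by $\delta=u(1-t)$ to obtain
\[
\log\frac u\sigma\le Dg(t)+\frac{t\log(1/u)+g(p)}{1-t}-\log\big(2(1-t)\big).
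\]
The right-hand side increases with $t$, and $t\le u/2$ by \eqref{eq:rho}. Therefore
\begin{equation}\label{eq:one}
\log\frac u\sigma\le Dg(u/2)+\frac{u\log(1/u)+2g(p)}{2-u}-\log(2-u).
\end{equation}
Write $\xi=\frac14\log\Lambda$. Then $D\le6\xi$, and \eqref{eq:hyp} reads
\begin{equation}\label{eq:hyp2}
\log(1/\sigma)\ge4\xi+6e^{-\xi}.
\end{equation}

\emph{Step 3: the case $u\ge1/2$ is impossible.}
Here $p\le1/2$. The tangent to $g$ at $1/2$ gives $g(u/2)\le(1-p/2)\log2$, so $Dg(u/2)\le4\xi-2p\xi$. We also have
\[
\log(1/u)\le2p\log2,\qquad g(p)=p\log(1/p)+p\,g(p)\le p\log(2/p).
\]
Add $\log(1/u)$ to both sides of \eqref{eq:one} and use $2-u\ge1$. This gives
\begin{align*}
\log\frac1\sigma&\le4\xi-2p\xi+2\Big(\log\frac1u+g(p)\Big)\\
&\le4\xi+2p\log\frac{8e^{-\xi}}{p}\le4\xi+\frac{16}{e}\,e^{-\xi}.
\end{align*}
Since $16/e<6$, this contradicts \eqref{eq:hyp2}.

\emph{Step 4: the case $u<1/2$.}
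Let $F(y)=\log(y/\sigma)-D\sqrt{y/2}$. By \eqref{eq:one},
\[
F(u)\le\tfrac23\big(e^{-1}+2\big)-\log\tfrac32<1.2 .
\]
We use the inequality $\xi+ce^{-\xi}\ge1+\log c$, valid for $c>0$. By \eqref{eq:hyp2} and $D\le6\xi$,
\[
F(1/2)\ge\xi+6e^{-\xi}-\log2\ge1+\log3>1.2 .
\]
Similarly,
\[
D\sqrt\sigma\le6\xi e^{-\xi}\exp\big(-\xi-3e^{-\xi}\big)\le2e^{-2},
\]
so $F(6\sigma)\ge\log6-2\sqrt3\,e^{-2}>1.3$. Now $F(y)$ is a concave function of $\sqrt y$. If $6\sigma\le u<1/2$, it would follow that $F(u)>1.2$. Hence $u<6\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
With three separating coordinates, the sets $N_{r\ell}$ are disjoint for all distinct pairs $(r,\ell)$. Since $\log(1/a)\le1/a-1$,
\[
\sum_rp_r\log\frac1{p_r}\le\sum_{r,\ell}\mu(N_{r\ell})\le\delta .
\]
Apply Lemma~\ref{lem:local}(ii) to every $R_r$ and add \eqref{eq:outside}. This yields $\delta\log(2\delta/\sigma)\le\delta$. By \eqref{eq:rho}, $u\le2\delta\le e\sigma$.
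\end{proof}

\section{Proof of Results in Section~\ref{sec:sharp}}\label{app:B}

The divergence of a random sign with mean $m$ from a fair sign is
\[
\psi(m)=\log2-h\Big(\frac{1-m}{2}\Big)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)} .
\]
Applying the arithmetic--geometric mean inequality to each term of the series gives
\begin{equation}\label{eq:amgm}
\sum_{\ell\le n}\psi(m_\ell)\ge n\psi(m),\qquad\text{where } m=\prod_{\ell\le n}|m_\ell|^{1/n}.
\end{equation}
The average of $\prod_{\ell\in T}r_\ell$ over $\mathcal E_n$ is $1$ if $T=\varnothing$ or $T=[n]$, and is $0$ otherwise. Hence
\begin{equation}\label{eq:average}
\frac1{2^{n-1}}\sum_{r\in\mathcal E_n}\prod_{\ell\le n}(1+r_\ell y_\ell)=1+\prod_{\ell\le n}y_\ell .
\end{equation}
We write $\chi(x)=\prod_{\ell\le n}\sgn x_\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
By \eqref{eq:average}, the density of $\pi_z$ on $(-1,1)^d$ is
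\[
2^{-d}(1+\chi\tanh J)=2^{-d}e^{J\chi}/\cosh J .
\]
Thus $\eta=(1-\tanh J)/2=1/(1+z^2)$. Under $P_r$, each of the first $n$ coordinates has the wrong sign with probability $(1-\theta)/2$. We may therefore take
\[
\eps=1-\theta\le\frac1n\log\frac{z^2+1}{z^2-1}\le\frac{2}{n(z^2-1)}\le\frac{4\eta}{n}.
\]

Let $\nu$ be uniform on $(-1,1)$. For a product measure $\mu$, put $m_\ell=\int\sgn\dd\mu_\ell$. Then
\[
\kl{\mu}{\pi_z}=\sum_{\ell\le d}\kl{\mu_\ell}{\nu}-J\prod_{\ell\le n}m_\ell+\log\cosh J .
\]
The measure $\nu^{\otimes d}$ has value $\log\cosh J$. Suppose that $\mu$ does at least as well, and let $m$ be as in \eqref{eq:amgm}. If $m=0$, then $\mu=\nu^{\otimes d}$. So suppose $m>0$. Data processing and \eqref{eq:amgm} give
\begin{equation}\label{eq:spin}
\frac n2m^2<n\psi(m)\le Jm^n .
\end{equation}
If $n\le3$, then $J\le(n-1)\log2\le n/2$, which contradicts \eqref{eq:spin}.

Let $n\ge4$, so that $M_n=2^n-2n$. Inequality \eqref{eq:spin} also holds with $J'=\log M_n<n\log2$ in place of $J$. It gives $m^{n-2}>1/(2\log2)$, and hence
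\[
m^n\ge(m^{n-2})^2>1/2 .
\]
Put $y=n(1-m)/2$. Since $m^n\le e^{-2y}$, we get $y<1/2$, and therefore $m^n\le1-y$. Also $n\psi(m)\ge n\log2-y\log(en/y)$. So \eqref{eq:spin} implies
\[
n\log2-J'\le y\log\frac{en}{M_ny}\le\frac{n}{M_n}.
\]
On the other hand,
\[
n\log2-J'=-\log\Big(1-\frac{2n}{2^n}\Big)>\frac{n}{2^{n-1}}\ge\frac n{M_n}.
\]
This contradiction shows that $\nu^{\otimes d}$ is the unique optimizer. Finally, $e^b=2\cosh J=z+1/z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $z=\min\{M_n,\,e^b-\frac12\}\ge2$ and $\alpha=(z+1/z)e^{-b}<1$. We raise the optimal value of $\pi_z$ by adding mass that no product measure can use efficiently.

Choose an integer $L>e^b$, and extend each $r\in\mathcal E_n$ to a vector in $\R^d$ by appending ones. Let $Q_r$ be uniform on the union of the cubes
\[
3ir+(-1,1)^d,\qquad i=1,\dots,L,
\]
all of which lie in $R_r$. Let $\pi$ be the equally weighted mixture of the measures $\alpha P_r+(1-\alpha)Q_r$. The regions are unchanged, while $\eta$ and $\eps$ are both multiplied by $\alpha$. Thus
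\[
\eta=\frac{\alpha}{1+z^2}=\frac{e^{-b}}{z},\qquad\eps\le\frac{4\eta}{n}.
\]

The added cubes, together with the central cube $(-1,1)^d$, form a separated family of full $\pi$-measure. By Lemma~\ref{lem:box}, a product measure $\mu\ll\pi$ is carried by one of them. If it is an added cube, then $\kl{\mu}{\pi}\ge\log L>b$. If it is the central cube, then $\kl{\mu}{\pi}=\kl{\mu}{\pi_z}-\log\alpha$. By Proposition~\ref{prop:parity}, the unique optimizer is the uniform measure on the central cube. Its value is $\log\cosh J-\log\alpha=b-\log2$, and it gives mass $2^{-n}$ to every region.

It remains to compare $z$ with $\Lambda$. Since $2^n\ge\min\{2^d,K\}\ge\Lambda/2$, we have $z\ge\Lambda/4$. If $K$ is a power of two, then $2^n\ge\Lambda$. The function $y-2\log_2y$ increases on $[4,\infty)$, so $z\ge\Lambda-2\log_2\Lambda$ when $\Lambda>4$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:product} and~\ref{cor:eps}]
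Suppose that the components are product measures. A component of largest weight is a competitor in (MFVI), so
\begin{equation}\label{eq:logK}
\kappa\le\log(1/\max_rw_r)\le\log K .
\end{equation}
Hence $e^b\le2K$. The first part of Corollary~\ref{cor:product} follows from Theorem~\ref{thm:upper} with $2K$ in place of $\Lambda$. The second part is Proposition~\ref{prop:parity} with $z=M_n$.

For Corollary~\ref{cor:eps}, use $\eta\le2d\eps$ and apply Theorem~\ref{thm:upper} with $\min\{e^b,2^d\}$ in place of $\Lambda$. The mass outside the heaviest region is then at most $3e^{-6}<0.01$. The example is Theorem~\ref{thm:lower} with $K=2^{d-1}$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:gauss}}\label{app:C}

Put $a=\Delta/2$ and $\dist(x)=\min_r\|x-m_r\|_\infty$. The cubes $B_r(a)$ form a separated family. Until the end of the proof of Theorem~\ref{thm:gauss-upper}, we use the notation $\mu,p_r,u,\delta,\rho$ of Appendix~\ref{app:A} for this family. In particular, $p_0$ is the largest mass, we assume $u>0$, and \eqref{eq:rho} holds.

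Fix an integer $k\ge0$. Call an index $r$ \emph{light} if $r\ne0$ and $p_r<4^{-k}u$, and \emph{heavy} otherwise. The next lemma says that mass close to a light mean must be paid for by mass far from all means.

\begin{lemma}\label{lem:layers}
For $0<t\le a$,
\[
\sum_{r\text{ light}}\mu(B_r(t))\le\mu(\dist\ge2a-t)+2^{1-k}u .
\]
\end{lemma}

\begin{proof}
We start with a consequence of the gap condition.
\begin{quote}
$(\ast)$ If $|y_\ell-m_{r\ell}|<t$ for all but at most one $\ell$, then $y\notin B_s(2a-t)$ for every $s\ne r$.
\end{quote}
Indeed, one of the two coordinates separating $m_r$ from $m_s$ satisfies $|y_\ell-m_{r\ell}|<t$, and there $|y_\ell-m_{s\ell}|>2a-t$.

Let $C_r$ be the set of $y\in B_r(2a-t)$ that satisfy the hypothesis of $(\ast)$. Then $B_r(t)\subseteq C_r$, and the sets $C_r$ are disjoint.

Consider the random cube of $\mu$. Call $r$ \emph{present} if $B_r(t)$ has nonempty trace. By (C1), the left-hand side of the lemma is the expected fraction of vertices mapped into a light $B_r(t)$. We split this expectation into two cases.

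\emph{Case 1: for every present $r$, the box $B_r(2a-t)$ does not contain the cube.}
By (C2), Lemma~\ref{lem:cube} applies to the traces of the sets $C_r$ with $r$ present. Suppose $X(v)\in B_r(t)$, and let $y=X(\varphi(v))$. Then $y$ satisfies the hypothesis of $(\ast)$ but is not in $C_r$. So $y\notin B_r(2a-t)$, and $(\ast)$ gives $\dist(y)\ge2a-t$. Since $\varphi$ is injective, this case contributes at most $\mu(\dist\ge2a-t)$.

\emph{Case 2: for some present $r$, the box $B_r(2a-t)$ contains the cube.}
By $(\ast)$, no other index is present. By (C3), $r$ belongs to the deterministic set
\[
T=\{s:\ \bar x\in B_s(2a-t)\}.
\]
For $s\in T$, let $F_s=\{\ell:|m_{s\ell}-\bar x_\ell|\ge t\}$.

Let $s,s'\in T$ be distinct, and let $j$ be a coordinate with $|m_{sj}-m_{s'j}|\ge2a$. Both numbers are at distance less than $2a-t$ from $\bar x_j$. They must therefore lie on opposite sides of $\bar x_j$, each at distance more than $t$ from it. It follows that the subcubes
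\[
\big\{\zeta\in\{-1,1\}^d:\ \zeta_\ell=\sgn(m_{s\ell}-\bar x_\ell)\text{ for all }\ell\in F_s\big\},\qquad s\in T,
\]
are disjoint. Hence $\sum_{s\in T}2^{-|F_s|}\le1$, and at most $2^k$ indices in $T$ have $|F_s|\le k$. The light ones among them contribute at most $2^k4^{-k}u=2^{-k}u$ in total.

Finally, suppose that $r$ is light and $|F_r|>k$. For $\ell\in F_r$, the interval $(m_{r\ell}-t,m_{r\ell}+t)$ misses $\bar x_\ell$, so it contains at most one of $X^0_\ell$ and $X^1_\ell$. The trace of $B_r(t)$ is thus at most a fraction $2^{-k-1}$ of the vertices. Moreover, $B_0(a)$ does not contain the cube, so it misses $X(0,\dots,0)$ or $X(1,\dots,1)$. This event has probability at most $2u$. These indices therefore contribute at most $2^{-k}u$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss-upper}]
Put $c=\sqrt{2\log d}$, so that $A=(a-c)^2/2\ge1$. Choose $k$ with $A\le2^k<2A$, and let $f=\frac12(\dist-c)_+^2$.

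If $Z\sim\cN(0,I_d)$ and $s\ge0$, then
\[
\mathbb P(\|Z\|_\infty>c+s)\le de^{-(c+s)^2/2}=e^{-cs-s^2/2}.
\]
Since $\dist(m_r+Z)\le\|Z\|_\infty$, it follows that
\[
\int e^f\dd\pi\le1+\int_0^\infty se^{-cs}\,\dd s=1+c^{-2}\le2 .
\]

Let $E$ be the complement of the union of the heavy cubes $B_r(a)$, and put $\omega=\mu(E)$. Then $E\supseteq\{\dist\ge a\}$, so $\omega\ge\delta\ge u/2$. By convexity,
\[
f\ge A+(a-c)\big(\max\{\dist,c\}-a\big).
\]
The layer-cake formula and Lemma~\ref{lem:layers} give
\begin{align*}
\int_E\big(\max\{\dist,c\}-a\big)\dd\mu
&\ge\int_c^a\Big[\mu(\dist\ge2a-t)-\sum_{r\text{ light}}\mu(B_r(t))\Big]\dd t\\
&\ge-(a-c)2^{1-k}u .
\end{align*}
Hence $\int_Ef\,\dd\mu\ge A\omega-4A2^{-k}u\ge A\omega-4u$.

Apply Lemma~\ref{lem:local}(i) to $E$, and Lemma~\ref{lem:local}(ii) to each heavy cube. The heavy masses sum to $1-\omega$, so
\[
\omega\Big(A-\kappa+\log\frac\omega2\Big)\le4u+\sum_{r\text{ heavy}}p_r\log\frac1{p_r}.
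\]
The term $r=0$ is at most $u$. By \eqref{eq:rho}, the other heavy terms sum to at most
\[
\rho\log\frac{4^k}{u}\le\frac{u^2}{2}\Big(2\log(2A)+\log\frac1u\Big)\le u\log(2A)+u .
\]
Using $u\le2\omega$, we obtain $A-\kappa+\log(\omega/2)\le12+2\log(2A)$. Together with \eqref{eq:logK}, this gives
\[
u\le2\omega\le16e^{12}A^2e^{\kappa-A}\le e^{15}KA^2e^{-A}.
\]
For the last assertion, the condition on $\Delta$ gives $A\ge\log K+\sqrt{(\log K)/2}$, and $A^2e^{-A}$ decreases for $A\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss-lower}]
Let $\gamma=\frac12\cN(-a,1)+\frac12\cN(a,1)$. The density of $\cN(\pm a,1)$ with respect to $\gamma$ is $1\pm\tanh(ax)$. By \eqref{eq:average},
\[
\frac{\dd\pi}{\dd\gamma^{\otimes n}}(x)=1+\prod_{\ell\le n}\tanh(ax_\ell)=\frac{e^{\chi(x)W(x)}}{\cosh W(x)},
\]
where $\tanh W(x)=\prod_\ell\tanh(a|x_\ell|)$. The function $W$ depends only on $|x_1|,\dots,|x_n|$, and $0\le W(x)\le a|x_1|$.

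The product measure $\gamma^{\otimes(n-1)}\otimes\cN(0,1)$ is obtained from $\pi$ by moving the last coordinate of every mean to $0$. Joint convexity of relative entropy therefore gives $\kappa\le a^2/2$. Let $\mu$ be an optimizer and let $X\sim\mu$. Since $\pi\le2\gamma^{\otimes n}$, the hypothesis on $\Delta$ yields
\begin{equation}\label{eq:budget}
\sum_\ell\kl{\mu_\ell}{\gamma}\le\frac{a^2}2+\log2<n\log2-4\log n .
\end{equation}
We have $\int e^{x^2/4}\dd\gamma=\sqrt2\,e^{a^2/2}\le2^n$. The Donsker--Varadhan inequality and \eqref{eq:budget} then give $\E X_1^2\le8n\log2$. Since $a^2\le2n\log2$,
\[
\big(\E W(X)^2\big)^{1/2}\le4n\log2<3n .
\]

Let $s_\ell=\E[\sgn X_\ell\mid|X_\ell|]$, $\beta_\ell=\E|s_\ell|$ and $\Pi=\prod_\ell\beta_\ell$. Let $\bar\mu_\ell$ be the symmetrization of $\mu_\ell$ about $0$. The chain rule and the convexity of $\psi$ give
\begin{equation}\label{eq:chain}
\kl{\mu_\ell}{\gamma}=\kl{\bar\mu_\ell}{\gamma}+\E\psi(s_\ell)\ge\kl{\bar\mu_\ell}{\gamma}+\psi(\beta_\ell).
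\end{equation}
Compare $\mu$ with the competitor $\bar\mu=\bigotimes_\ell\bar\mu_\ell$. The mean of $\log\cosh W$ is the same under both measures, and the mean of $\chi W$ vanishes under $\bar\mu$. Optimality of $\mu$, \eqref{eq:chain} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sym}
\frac n2\,\Pi^{2/n}\le\sum_\ell\psi(\beta_\ell)\le\E\Big[W(X)\prod_\ell s_\ell\Big]\le3n\,\Pi^{1/2}.
\end{equation}
Here the first inequality follows from \eqref{eq:amgm}. The last uses independence and $s_\ell^2\le|s_\ell|$.

Suppose $\Pi>0$. Since $n\ge8$, \eqref{eq:sym} gives $\Pi\ge6^{-4}$. Hence $\sum_\ell(1-\beta_\ell)\le\log(1/\Pi)<8$. By \eqref{eq:chain} and the concavity of $h$,
\[
\sum_\ell\kl{\mu_\ell}{\gamma}\ge\sum_\ell\psi(\beta_\ell)\ge n\log2-nh(4/n)\ge n\log2-4\log n,
\]
which contradicts \eqref{eq:budget}. So $\Pi=0$, and \eqref{eq:sym} forces $\beta_\ell=0$ for every $\ell$. All marginals are therefore symmetric, and each orthant has mass $2^{-n}=1/(2K)$.
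\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:highdim}]
Write $L=\log K$ and $\Delta^2=2\beta L$, where $\beta=17/4$. Let $\lambda=0.3$ and $q=\lambda/K$, and define
\[
\mu=\big((1-q)\cN(0,1)+q\,\cN(\Delta,1)\big)^{\otimes K},\qquad\nu=\cN(0,I_K).
\]
In one coordinate, the logarithm of the density of $\mu$ with respect to $\nu$ is $\log(1-q+qe^{\Delta x-\Delta^2/2})$. Its mean under $\cN(0,1)$ is at most $0$, by Jensen's inequality. With $Z\sim\cN(0,1)$, its mean under $\cN(\Delta,1)$ is at most
\[
\log2+\E\big(\log q+\Delta^2/2+\Delta Z\big)_+=(\beta-1)L+o(L).
\]
Thus $\kl{\mu}{\nu}\le\lambda(\beta-1)L+o(L)$.

Keeping one term of the mixture gives
\[
\log\frac{\dd\pi}{\dd\nu}(x)\ge\Delta\max_\ell x_\ell-(\beta+1)L .
\]
Under $\mu$, some coordinate is drawn from $\cN(\Delta,1)$ with probability $1-e^{-\lambda}+o(1)$, and then the conditional mean of the maximum is at least $\Delta$. Otherwise all coordinates are standard normal, and the conditional mean of the maximum is $(1+o(1))\sqrt{2L}$. Combining these estimates,
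\[
\frac{\kappa}{L}\le\frac{\kl{\mu}{\pi}}{L}\le(\lambda-1)(\beta-1)+2e^{-\lambda}\big(\beta-\sqrt\beta\big)+o(1)\le0.968+o(1).
\]

Since $R_r\subseteq\{x:x_r>\Delta/2\}$, we have $\pi(R_r)\le1/K+e^{-\Delta^2/8}\le2/K$. Lemma~\ref{lem:local}(i), applied with $f=0$ to $R_r$ and its complement, gives
\[
\kappa\ge\mu^*(R_r)\log(K/2)-\log2 .
\]
Hence $\mu^*(R_r)\le0.968+o(1)$, uniformly in $r$.
\end{proof}

\end{document}
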